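# Uniqueness of the optimal stratification under the Neyman allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Dalenius' problem of optimal stratum boundaries is a convex program. Its objective is strictly convex in the stratum sizes when the stratification variable has a log-concave density, and in the stratum totals when its logarithm has one. Hence the Dalenius equations have exactly one solution for normal, gamma, Weibull, lognormal and Pareto populations. We also prove that Sethi's iteration reaches this solution from every starting point. We then add the finite population correction and a *take-all* stratum. For log-concave densities and for decreasing densities of the second class, with no flat parts, the first-order conditions again have exactly one solution. It is the optimal design, and all its sampling fractions are equal to 1 or smaller than 1/3.

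## 1. Introduction

A stratified design rests on two decisions: where to cut the population and how to distribute the sample. The second is well understood. Wesołowski, Wieczorkowski and Wójciak (2021) proved that the recursive Neyman algorithm, *rNa*, finds the best allocation when no stratum sample may exceed its stratum. The optimal sampling fractions are $\pi_h=\min\{1,s\sigma_h\}$, where $\sigma_h$ is the stratum standard deviation and $s$ is determined by the total sample size. One reason they give for studying the speed of *rNa* is that a search for boundaries may call it millions of times. Here we ask when such a search can be replaced by optimality conditions.

We use the classical continuous model. The variable $X$ has finite variance, distribution function $F$, and a density $f$ which is positive and continuous on an open interval $I$ and zero elsewhere. A stratum is an interval $U_h\subset I$. Its probability, mean and standard deviation are $W_h$, $\mu_h$ and $\sigma_h$. If the finite population correction and the upper bounds are ignored, the Neyman allocation of $n$ units estimates the mean with variance $(\sum_h W_h\sigma_h)^2/n$. This leads to the problem of Dalenius (1950).

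**Problem 1.** *Given $L\ge2$, minimize $G=\sum_{h=1}^L W_h\sigma_h$ over strata $U_h=(x_{h-1},x_h)$, where $\inf I=x_0<\dots<x_L=\sup I$.*

In business surveys neither the correction nor the bounds can be ignored. With $\nu$ denoting the overall sampling fraction, the joint choice of strata and allocation is as follows.

**Problem 2.** *Given $L\ge1$ and $\nu\in(0,1)$, choose at most $L$ disjoint intervals $U_h\subset I$ and fractions $\pi_h\in(0,1)$. The rest of the population, of probability $W_*$, is take-all. Minimize*
$$D=\sum_h W_h\sigma_h^2\Big(\frac1{\pi_h}-1\Big)\qquad\text{subject to}\qquad W_*+\sum_hW_h\pi_h=\nu .$$

For $s\ge0$ let
$$\ell_h(x)=\sigma_h+\Big(\frac1{\sigma_h}-s\Big)(x-\mu_h)^2 .$$
For adjacent strata $U_h=(x_{h-1},x_h)$, the first-order conditions at the inner boundaries are
$$\ell_h(x_h)=\ell_{h+1}(x_h),\qquad h=1,\dots,L-1. \tag{1}$$
With $s=0$ these are the Dalenius equations for Problem 1. In Problem 2 we have $s>0$ and, in addition,
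$$x_0=\max\{\inf I,\ \mu_1-\sqrt{\sigma_1/s}\},\qquad x_L=\min\{\sup I,\ \mu_L+\sqrt{\sigma_L/s}\}, \tag{2}$$
$$\pi_h=s\sigma_h<1,\qquad W_*+s\sum_hW_h\sigma_h=\nu . \tag{3}$$
The rule for $x_L$ goes back to Glasser (1962). For several strata see Lavallée and Hidiroglou (1988) and Hedlin (1998).

In general these conditions are not sufficient, and Schneeberger (1979) exhibited saddle points. The standard way of solving them is the iteration of Sethi (1963), adapted to take-all strata by Lavallée and Hidiroglou (1988). Its convergence problems are discussed by Gunning, Horgan and Keogh (2008). Current software therefore relies on random search (Kozak, 2004), genetic algorithms, or dynamic programming on a grid or on the data (Khan, Nand and Ahmad, 2008); see the review by Ballin and Barcaroli (2026).

The closest positive results concern *proportional* allocation, whose objective $\sum_hW_h\sigma_h^2$ is that of scalar quantization. There the stationary point is unique for log-concave densities and the iteration of Lloyd (1982) converges to it; see Trushkin (1982), Kieffer (1983), and Mease and Nair (2006). These theorems use the same loss function in every cell. They do not cover the Neyman allocation, where the curvature of $\ell_h$ depends on the stratum. We know of no earlier uniqueness theorem for Problem 1 or 2 over a general class of densities.

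We use two conditions:

* **(A)** $X$ has a log-concave density, that is, $f'/f$ is non-increasing.
* **(B)** $X>0$ and $\log X$ has a log-concave density, that is, $xf'(x)/f(x)$ is non-increasing.

Derivatives of $f$ are understood almost everywhere. Both conditions imply unimodality and are preserved by truncation.

**Theorem 1.1.** *The function $G$ is strictly convex in the sizes $(W_h)$ under (A), and in the totals $(W_h\mu_h)$ under (B). In either case the Dalenius equations have exactly one solution, and it is the unique solution of Problem 1.*

**Theorem 1.2.** *Suppose that $f$ is not constant on any interval, and that it either satisfies (A), or satisfies (B) and is decreasing. Then, for all $L$ and $\nu$, the system (1)–(3) has exactly one solution $(x_0,\dots,x_L,s)$. It gives the unique solution of Problem 2, and $\pi_h<1/3$ for every $h$.*

Both theorems rest on a moment inequality for a single stratum, proved in the Appendix. In Section 2 we deduce Theorem 1.1, a converse, and an extension to stratification by an auxiliary variable. In Section 3 we prove global convergence of Sethi's iteration, and then Theorem 1.2. Section 4 contains examples.

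## 2. Convexity of the Dalenius problem

Consider one stratum $(a,b)$ with $\pi=s\sigma<1$, and drop the index $h$. Conditionally on the stratum, $Z=(X-\mu)/\sigma$ has density $\varphi$ and distribution function $\Phi$ on an interval $(-p,q)$. Since $E(Z+p)(q-Z)>0$, we have $pq>1$.

By Khinchine's theorem (Dharmadhikari and Joag-Dev, 1988), the unimodal variable $Z$ is uniformly distributed between its mode $m$ and a random point $Z'\in[-p,q]$. Computing two moments gives $EZ'=-m$ and $EZ'^2=3$. Therefore
$$\max\{p,q\}\ge\sqrt3,\qquad\text{and}\qquad p\le\sqrt3\ \text{ if $f$ is non-increasing on $(a,b)$}. \tag{4}$$
Equality in either bound makes $\varphi$ a step function. So both bounds are strict if $f$ is not constant on any interval.

Under (A) put $k(x)=1$, $\varepsilon=0$ and $\Gamma=0$. Under (B) put
$$k(x)=x,\qquad \varepsilon=\frac\sigma\mu,\qquad \Gamma(x)=\frac{\ell(x)-s(x-\mu)^2}{x}.$$
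In both cases let
$$V(z)=1+\varepsilon z,\qquad \omega(z)=V(z)-\pi,\qquad z_-=\frac{1-p^2}{2p},\qquad z_+=\frac{q^2-1}{2q}.$$
Note that $V>0$ on $(-p,q)$. We call the stratum *regular* if $s=0$, or if $s>0$ and $\pi\max\{p,q\}^2\le1$. The latter condition says that $\ell\le1/s$ on the stratum, because
$$\ell(x)-1/s=(1/\sigma-s)\big((x-\mu)^2-\sigma/s\big). \tag{5}$$

**Lemma 2.1.** *Assume (A) or (B). For a regular stratum, and for all strata close enough to it, there is a random variable $\zeta\in[z_-,z_+]$ with the following properties.*

1. *$P(\zeta=z_-)=p\,(V\varphi)(-p)$ and $P(\zeta=z_+)=q\,(V\varphi)(q)$. These probabilities sum to 1 only if $V\varphi$ is an affine function of $\Phi$.*
2. *$E\zeta=\varepsilon$. If $q<\infty$, then $\varepsilon>z_-$.*
3. *$\omega(\zeta)>0$ and $E\,[\zeta^2/\omega(\zeta)]<1$.*

*Values of $V\varphi$ at the ends are limits. At an infinite end both the limit and the probability are zero.*

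Now let the ends move with velocities $\dot a,\dot b$, so that $\mu$, $\sigma$ and $\ell$ change too. An end which is an endpoint of $I$ stays at rest, and its terms are omitted. Define
$$Q=f(b)\,\dot b\Big[\frac d{dt}\ell(b)-\Gamma(b)\dot b\Big]-f(a)\,\dot a\Big[\frac d{dt}\ell(a)-\Gamma(a)\dot a\Big].$$

**Proposition 2.2.** *For strata as in Lemma 2.1 we have $Q\ge0$. If $Q=0$ and $(\dot a,\dot b)\ne0$, then $kf$ is an affine function of $F$ on $(a,b)$, and every end at which $kf$ has a non-zero limit is moving.*

*Proof.* Write $u=\varphi(-p)=\sigma f(a)/W$ and $v=\varphi(q)=\sigma f(b)/W$. Differentiation gives
$$\dot\mu=up\,\dot a+vq\,\dot b,\qquad \dot\sigma=up\,z_-\dot a+vq\,z_+\dot b, \tag{6}$$
$$\frac d{dt}\ell(b)=2q\big[(1-\pi)(\dot b-\dot\mu)-z_+\dot\sigma\big],\qquad \frac d{dt}\ell(a)=-2p\big[(1-\pi)(\dot a-\dot\mu)-z_-\dot\sigma\big].$$
Since $\Gamma(\mu+\sigma z)=\varepsilon(1+(1-2\pi)z^2)/V(z)$, we also have
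$$(1-\pi)q-\frac{\Gamma(b)}2=\frac{q\,\omega(z_+)}{V(q)},\qquad (1-\pi)p+\frac{\Gamma(a)}2=\frac{p\,\omega(z_-)}{V(-p)}.$$
Consequently,
$$\frac{\sigma Q}{2W}=\frac{up\,\omega(z_-)}{V(-p)}\dot a^2+\frac{vq\,\omega(z_+)}{V(q)}\dot b^2-(1-\pi)\dot\mu^2-\dot\sigma^2. \tag{7}$$

Let $\theta$ equal $\dot a/V(-p)$ on $\{\zeta=z_-\}$, $\dot b/V(q)$ on $\{\zeta=z_+\}$, and zero elsewhere. An end at rest is given the value zero. By (6) and property 1, the right side of (7) is
$$E[\omega(\zeta)\theta^2]-(1-\pi)(E\theta)^2-(E\zeta\theta)^2 .$$
Because $E\zeta=\varepsilon$, this quadratic form does not change when a constant is added to $\theta$. Put $\tilde\theta=\theta-E\theta$. By the Cauchy–Schwarz inequality the form equals
$$E[\omega(\zeta)\tilde\theta^2]-(E\zeta\tilde\theta)^2\ \ge\ \Big(1-E\frac{\zeta^2}{\omega(\zeta)}\Big)E[\omega(\zeta)\tilde\theta^2].$$
By property 3, $Q\ge0$, with equality only if $\theta$ is almost surely constant. If an end moves, this constant is not zero, and the last claim follows from property 1. ∎

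Let $g(t)=2t-st^2$ for $st\le1$, and $g(t)=1/s$ for $st>1$. The *cost* of a stratum is $c=Wg(\sigma)$. It is continuous in $(F(a),F(b))$ and tends to zero with $W$. If $s\sigma<1$, then $c=\int_a^b\ell f$, and (6) gives
$$\frac{\partial c}{\partial F(b)}=\ell(b),\qquad \frac{\partial c}{\partial F(a)}=-\ell(a). \tag{8}$$
Splitting such a stratum into two intervals strictly lowers the total cost. Indeed, splitting lowers the average variance, while $g(\sqrt{\cdot}\,)$ is concave and is strictly increasing on $[0,\sigma^2]$.

*Proof of Theorem 1.1.* Take $s=0$, so that $2G=\sum_hc_h$. The coordinates $t_h=\int_{x_0}^{x_h}kf$ are cumulative sizes under (A) and cumulative totals under (B). Along a straight line in these coordinates, $\dot t_h=k(x_h)f(x_h)\dot x_h$ is constant. By (8),
$$\dot c_h=\dot t_h\,\frac{\ell_h(x_h)}{k(x_h)}-\dot t_{h-1}\,\frac{\ell_h(x_{h-1})}{k(x_{h-1})}.$$
For $s=0$ we have $\Gamma=\ell k'/k$, so $\ddot c_h=Q_h\ge0$. Thus every $c_h$ is convex.

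Suppose that $G$ is affine on an open segment. Then all $Q_h$ vanish along it. Some inner boundary moves, so by Proposition 2.2 all of them move, and $kf$ is affine in $F$ on every stratum. Strata from different points of the segment overlap, so $kf$ is affine in $F$ on all of $I$. Both ends of $I$ are at rest, so $kf$ tends to zero at both. Then $kf\equiv0$, which is impossible. Hence $G$ is strictly convex.

The minimum of $G$ over the closed simplex of coordinates exists. By the splitting property it has no empty stratum. It is therefore the only stationary point, and by (8) the stationary points are the solutions of (1). ∎

Conditions (A) and (B) are exactly what convexity of the stratum cost requires.

**Proposition 2.3.** *Let $t(x)=\int_{\inf I}^xkf$, where $k=1$, or $k(x)=x$ and $X>0$. If $W\sigma$ is a convex function of $(t(a),t(b))$, then (A), respectively (B), holds.*

*Proof.* Define $H(t(x))=k(x)^2f(x)$. For the stratum with coordinates $(t,t+\delta y)$, where $y>0$, we have $\sqrt{12}\,W\sigma/\delta^2\to y^2/H(t)$ as $\delta\downarrow0$. The limit is thus jointly convex in $(t,y)$. It follows that $H(t)=\max_{y>0}\{2y-y^2/H(t)\}$ is concave. Its derivative is $f'/f$, respectively $2+xf'/f$. ∎

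Convexity also covers the situation of Dalenius and Gurney (1951), in which the study variable $Y$ differs from $X$. The second model below is the log-linear model of Rivest (2002).

**Proposition 2.4.** *Let $\beta>0$ and let $e$ be independent of $X$. Assume either (A) and $Y=\alpha+\beta X+e$, or (B) and $Y=X^\beta e$ with $e>0$. Let $EY^2<\infty$, and let $\sigma_{Y,h}$ be the standard deviation of $Y$ given $X\in U_h$. Then $\sum_hW_h\sigma_{Y,h}$ has exactly one stationary set of boundaries, and it is the global minimum.*

*Proof.* In the first case
$$(W_h\sigma_{Y,h})^2=\beta^2(W_h\sigma_h)^2+\operatorname{Var}(e)\,W_h^2 .$$
In the second, $X^\beta$ satisfies (B), so we may take $\beta=1$. Then
$$(W_h\sigma_{Y,h})^2=E(e^2)\,(W_h\sigma_h)^2+\operatorname{Var}(e)\,(W_h\mu_h)^2 .$$
In both cases $W_h\sigma_{Y,h}$ is the Euclidean norm of a pair consisting of a positive convex function and an affine function. It is therefore convex, and it is affine on a segment only if $W_h\sigma_h$ is. So the sum is strictly convex. Splitting a stratum again lowers it strictly, so its minimum is interior. ∎

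## 3. Revisiting the Sethi and Lavallée–Hidiroglou iteration

Fix $s\ge0$, with the convention $1/0=\infty$. A *design* $\mathbf U$ consists of $L$ non-empty disjoint intervals $U_h=(a_h,b_h)\subset I$, numbered from left to right, with $s\sigma_h<1$. For $s=0$ we require that they cover $I$ up to their endpoints. For $s>0$ gaps are allowed. Designs converge when all $F(a_h)$ and $F(b_h)$ do. Put $\ell_0=\ell_{L+1}=1/s$ and
$$\Lambda_s(\mathbf U)=\sum_hW_h\,g(\sigma_h)+W_*/s,$$
where the last term is absent for $s=0$. The iteration is:

* *Step 1:* Choose any design.
* *Step 2:* Compute $\mu_h$, $\sigma_h$ and $r_h=\sqrt{\sigma_h/s}$.
* *Step 3:* Let $y_0=\inf I$ and $y_L=\sup I$. For $0<h<L$, let $y_h$ be the point at which $\ell_h-\ell_{h+1}$ passes from negative to positive values.
* *Step 4:* Set $a_h\gets\max\{y_{h-1},\mu_h-r_h\}$ and $b_h\gets\min\{y_h,\mu_h+r_h\}$, and go to Step 2.

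For $s=0$ this is Sethi's iteration. For $s>0$ it is a form of the Lavallée–Hidiroglou update with the multiplier held fixed. We denote one pass by $\mathcal S$.

**Theorem 3.1.** *Let $s=0$ and assume (A) or (B), or let $s>0$ and assume the conditions of Theorem 1.2. Then $\mathcal S$ has exactly one fixed point $\mathbf U_s$, and the iteration converges to it from every design.*

These assumptions are in force for the rest of the section. As is usual for Lloyd-type methods (Emelianenko, Ju and Rand, 2008), we first prove descent and exclude the collapse of strata. Define the *core* of $U_h$ by
$$C_h=(a_h+\sigma_h,\ b_h-\sigma_h)\cap(\mu_h-\sigma_h,\ \mu_h+\sigma_h).$$
It is non-empty because $p_h+q_h>2$.

**Lemma 3.2.** *The map $\mathcal S$ is well defined and continuous. The new $h$-th stratum contains $C_h$ and, if $s>0$, is shorter than $2/s$. Moreover, $\Lambda_s(\mathcal S\mathbf U)<\Lambda_s(\mathbf U)$ unless $\mathcal S\mathbf U=\mathbf U$.*

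*Proof.* For $t=\min\{|x-\mu_j|,1/s\}$ we have $\ell_j(x)\ge\sigma_j+t^2/\sigma_j-st^2\ge 2t-st^2$. Thus
$$\ell_j(x)\ge g(|x-\mu_j|). \tag{9}$$
On $C_h$ this gives $\ell_h<g(\sigma_h)\le\min\{1/s,\ell_j\}$ for all $j\ne h$. The polynomial $\ell_h-\ell_{h+1}$ has degree at most 2, is negative on $C_h$ and is positive on $C_{h+1}$. So it has exactly one zero between these sets. This zero is simple and equals $y_h$. Together with (5), and $r_h<1/s$ for $s>0$, this proves the first two claims.

Between $C_h$ and $C_{h+1}$, both designs assign each point to stratum $h$, to stratum $h+1$, or to the take-all part. The new design chooses according to the smallest of $\ell_h$, $\ell_{h+1}$ and $1/s$. The same holds to the left of $C_1$ and to the right of $C_L$, and ties occur at finitely many points. Marking new quantities by primes, we get
$$\Lambda_s(\mathbf U)\ \ge\ \sum_h\int_{U_h'}\ell_hf+\frac{W_*'}s=\Lambda_s(\mathbf U')+\sum_hW_h'\Big[\frac{(\sigma_h-\sigma_h')^2}{\sigma_h}+\Big(\frac1{\sigma_h}-s\Big)(\mu_h-\mu_h')^2\Big].$$
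The inequality is strict unless $\mathbf U'=\mathbf U$. ∎

**Lemma 3.3.** *Every orbit of $\mathcal S$ is relatively compact in the set of designs.*

*Proof.* *Boundedness for $s>0$.* Let $\sup I=\infty$. Assume that $h=1$, or that $b_{h-1}$ is bounded above along the orbit. When $\mu_h$ is large enough, $f$ is decreasing and $\ell_{h-1}\ge1/s$ on $(\mu_h-1/s,\infty)$. The new stratum is then $(\mu_h-r_h,b_h')$ with $b_h'\le\mu_h+r_h$, so $\mu_h'\le\mu_h$. One step changes $\mu_h$ by less than $1/s$. Hence $\mu_h$ is bounded above, and so is $b_h$ after the first step. Induction on $h$ and the mirror argument show that the orbit is bounded. By truncating $f$, we may therefore assume that $I$ is bounded when $s>0$.

It remains to bound the $W_h$ away from zero. Put $a_0=\inf I$ and $b_{L+1}=\sup I$.

*Claim. For each $\delta>0$ there is $\eta\in(0,\delta/2)$ such that $\mathcal S$ does not move $a_i$ to the right whenever $F(a_i)-F(a_{i-1})\ge\delta/2$ and $W_i<\eta$. The mirror statement holds for $b_i$.*

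It suffices to show that $\ell_i(a_i)<\min\{1/s,\ell_{i-1}(a_i)\}$. The right side is bounded away from zero. Indeed, for $i>1$ either $U_{i-1}$ or the gap after it has probability at least $\delta/4$, and $\ell_{i-1}(a_i)\ge\max\{\sigma_{i-1},g(a_i-b_{i-1})\}$ by (9). Take a sequence of such designs with $W_i\to0$ and $a_i\to y\in(\inf I,\sup I]$.

If $y$ is finite, then $\sigma_i\to0$. Either $f$ has a finite positive limit at $y$, so that $p_i\to\sqrt3$, or $f$ is non-increasing near $y$, so that $p_i\le\sqrt3$. Hence $\ell_i(a_i)\le\sigma_i(1+p_i^2)\to0$.

If $y=\infty$, then $s=0$. Finite variance and (A) or (B) imply that $x^{3+\gamma}f(x)$ is eventually non-increasing for some $\gamma>0$. Comparison with a Pareto law gives $\sigma_i=O(a_i)$, so $\ell_i(a_i)\le4\sigma_i=O(a_i)$. On the other hand, $\mu_{i-1}$ and $\sigma_{i-1}$ are bounded because $W_{i-1}\ge\delta/2$. So $\ell_{i-1}(a_i)$ is at least of order $a_i^2$.

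The mirror statement has one further case, in which (B) holds and $f$ is unbounded at $y=0$. Then $f$ is decreasing, and integrability gives $xf'/f\ge\gamma-1$ near zero for some $\gamma\in(0,1)$. On a stratum $(a,b)$ near zero we have $f(b)\le f(x)\le f(b)(x/b)^{\gamma-1}$. Thus $W\le f(b)(b-a)/\gamma$ and $W\sigma^2\ge f(b)(b-a)^3/12$. Hence $q^2\le12/\gamma$ and $\ell(b)\to0$. This proves the Claim.

For $0\le i\le L$ and $\max\{i,1\}\le j\le L+1$, let $M_{ij}=F(b_j)-F(a_i)$. We show by downward induction on $j-i$ that $M_{ij}$ is bounded away from zero along the orbit. We start from $M_{0,L+1}=1$. Suppose that $M_{i-1,j}$ and $M_{i,j+1}$, where defined, stay above $\delta$.

When $M_{ij}<\eta$, the Claim shows that the next step does not decrease $M_{ij}$. When $M_{ij}\ge\eta$, one of $U_i$, $U_j$ and the interval between them has probability at least $\eta/3$. (Strata $0$ and $L+1$ are empty and placed at the ends of $I$.) The new $(a_i,b_j)$ contains that interval and both cores. The probability of the core is a positive continuous function on the compact set of strata with $W\ge\eta/3$. So the new $M_{ij}$ exceeds a fixed positive constant. This completes the induction, and $M_{hh}=W_h$. ∎

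**Lemma 3.4.** *For $s>0$, the fixed points of $\mathcal S$ are exactly the designs without gaps that satisfy (1) and (2). Their strata are regular, $s\sigma_h<1/3$, and $\ell_h(x_h)<1/s$ for $0<h<L$.*

*Proof.* At a fixed point, either $b_h=y_h=a_{h+1}$, or there is a gap and $\ell_h(b_h)=\ell_{h+1}(a_{h+1})=1/s$. So, both for a fixed point and for a solution of (1) and (2), there are numbers $e_0,\dots,e_L$ with
$$\ell_h(a_h)=e_{h-1},\qquad\ell_h(b_h)=e_h,\qquad e_0,e_L\le1/s .$$
If $f$ is strictly increasing on $U_h$, then $\mu_h$ lies to the right of the midpoint, so $e_h<e_{h-1}$. If $f$ is strictly decreasing on $U_{h+1}$, then $e_h<e_{h+1}$. For each $0<h<L$ one of these cases occurs. Hence $e_h<\max\{e_0,e_L\}\le1/s$ for $0<h<L$.

Thus fixed points have no gaps and satisfy (1) and (2). Conversely, for a solution of (1) and (2) we have $y_h=x_h$ for $0<h<L$, and the design is fixed. Regularity follows from (5), and then (4) gives $s\sigma_h<1/3$. ∎

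Given a fixed point $\mathbf U^*$, let $\mathcal F$ be the set of designs without gaps in which $x_0=\inf I$ if $e_0<1/s$, and $x_L=\sup I$ if $e_L<1/s$. Here $e_0$ and $e_L$ refer to $\mathbf U^*$. By continuity and Lemma 3.4, $\mathcal S$ maps a neighbourhood of $\mathbf U^*$ into $\mathcal F$.

**Lemma 3.5.** *For $s>0$, the function $\Lambda_s$ is strictly convex in the coordinates $F(x_h)$ on a neighbourhood of $\mathbf U^*$ in $\mathcal F$.*

*Proof.* Along a segment in these coordinates, (8) gives
$$\ddot\Lambda_s=\sum_{h=1}^LQ_h+\sum_{h=0}^Lf(x_h)\big[\Gamma_h(x_h)-\Gamma_{h+1}(x_h)\big]\dot x_h^2, \tag{10}$$
where $\Gamma_0=\Gamma_{L+1}=0$. Near $\mathbf U^*$ all $Q_h$ are non-negative, by Proposition 2.2 and Lemma 3.4.

*Case (A).* The second sum vanishes. Suppose that $\Lambda_s$ is affine on a segment. As in the proof of Theorem 1.1, $f$ is then affine in $F$ on $(x_0,x_L)$. So $f$ is exponential there. In particular, it is monotone and has positive limits at both ends. By Proposition 2.2 both ends move, so $e_0=e_L=1/s$.

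If $f$ were monotone on $(x_0^*,x_L^*)$, the sequence $(e_h)$ would be strictly monotone. So the mode of $f$ lies inside $(x_0^*,x_L^*)$, and inside $(x_0,x_L)$ for all nearby designs. This is a contradiction.

*Case (B), $f$ decreasing.* Now $e_0<e_1\le1/s$, so $x_0$ is at rest. It suffices to show that the brackets in (10) with $h\ge1$ are positive at $\mathbf U^*$. We have $\Gamma_L(x_L)>0$ because $s\sigma_L<1/2$. For $h<L$ write
$$x=x_h,\qquad d=x-\mu_h,\qquad d'=\mu_{h+1}-x,\qquad q=q_h,\qquad p=p_{h+1}.$$
By (1) the bracket equals $s(d'^2-d^2)/x$. Suppose that $d'\le d$. Lemma 2.1 gives $\varepsilon\le z_+$ in stratum $h$ and $\varepsilon>z_-$ in stratum $h+1$. These inequalities read
$$q^2\ge\frac{x+d}{x-d},\qquad p^2>\frac{x-d'}{x+d'}.$$
Hence $pq>1$. Also $p<\sqrt3<q$ by (4), so $p+1/p<q+1/q$. The function $t\mapsto t(q+1/q)-st^2$ increases on $[0,1/s]$, and $d\le r_h<1/s$. Therefore
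$$\ell_{h+1}(x)=d'(p+1/p)-sd'^2<d(q+1/q)-sd^2=\ell_h(x),$$
contrary to (1). So $d'>d$. ∎

*Proof of Theorem 3.1.* By Lemmas 3.2 and 3.3, every orbit has limit points, and all of them are fixed points. For $s=0$ the fixed points are the solutions of (1), and Theorem 1.1 completes the proof.

Let $s>0$. Take a fixed point $\mathbf U^*$ and a compact convex neighbourhood $\mathcal N$ of it in $\mathcal F$, as in Lemma 3.5. By (8), equations (1) and (2) are the Karush–Kuhn–Tucker conditions for minimizing $\Lambda_s$ subject to $F(x_0)\ge0$ and $F(x_L)\le1$. So $\mathbf U^*$ is the unique minimizer and the only fixed point in $\mathcal N$.

As $\delta\downarrow0$, the set $\mathcal N_\delta=\mathcal N\cap\{\Lambda_s<\Lambda_s(\mathbf U^*)+\delta\}$ shrinks to $\mathbf U^*$. For small $\delta$ it is mapped by $\mathcal S$ into $\mathcal N$, hence into itself, and its orbits converge to $\mathbf U^*$. Every design close to $\mathbf U^*$ enters $\mathcal N_\delta$ in one step. Thus the basin of attraction of each fixed point is open.

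The designs with all lengths at most $2/s$ form a convex set in the coordinates $(a_h,b_h)$. This connected set contains all fixed points and is partitioned by their basins. So there is only one fixed point. ∎

*Proof of Theorem 1.2.* For $s>0$, the function $\Lambda_s$ attains its minimum over the compact set of all families of at most $L$ disjoint intervals. Delete from a minimizer the intervals with $s\sigma_h\ge1$, which does not change $\Lambda_s$. At least one interval remains, because the minimum is below $1/s$. If fewer than $L$ remained, splitting one of them would lower $\Lambda_s$. So every minimizer is a design. By Lemma 3.2 and Theorem 3.1 it equals $\mathbf U_s$.

As the unique minimizer of a jointly continuous function on a compact set, $\mathbf U_s$ is continuous in $s$. So is $\nu(s)=W_*+s\sum_hW_h\sigma_h$, evaluated at $\mathbf U_s$. We have
$$\nu(s)\le s\Lambda_s(\mathbf U_s)\le2s\sqrt{\operatorname{Var}X},$$
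so $\nu(s)\to0$ as $s\to0$. The strata are shorter than $2/s$, so $\nu(s)\to1$ as $s\to\infty$. Hence $\nu(s)=\nu$ for some $s$, and by Lemma 3.4 the system (1)–(3) has a solution.

By Lemma 3.4, any solution is of the form $(\mathbf U_s,s)$ with $\nu(s)=\nu$. For every feasible point $(\mathbf U,\pi)$ of Problem 2,
$$sD+\frac\nu s=\sum_hW_h\Big[s\sigma_h^2\Big(\frac1{\pi_h}-1\Big)+\frac{\pi_h}s\Big]+\frac{W_*}s\ \ge\ \Lambda_s(\mathbf U)\ \ge\ \Lambda_s(\mathbf U_s). \tag{11}$$
The first inequality holds because the minimum of the bracket over $(0,1]$ is $g(\sigma_h)$, attained only at $\pi_h=\min\{1,s\sigma_h\}$. Equality holds throughout (11) exactly when $\mathbf U=\mathbf U_s$ and $\pi_h=s\sigma_h$. So this point is the unique solution of Problem 2. It determines $s=\pi_1/\sigma_1$, so the solution of (1)–(3) is unique too. The bound $\pi_h<1/3$ is in Lemma 3.4. ∎

The proof shows that $\nu(s)$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,1)$. Problem 2 is therefore solved by the iteration above combined with bisection in $s$. By (11), $\mathbf U_s$ also minimizes the sample size among all designs of the same precision, which is the formulation of Lavallée and Hidiroglou (1988).

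## 4. Examples

*Standard populations.* Condition (A) holds for the normal, logistic, Laplace, exponential and triangular laws. Condition (B) holds for all gamma, Weibull, lognormal and inverse Gaussian laws, and for the Pareto, Lomax and log-logistic laws. Theorem 1.1 covers all of them and their truncations, provided the variance is finite.

Theorem 1.2 covers the first list and all gamma, Weibull, Pareto and Lomax laws of finite variance. It covers the other laws when the frame is cut off from below at or above the mode.

*Unimodality is not enough.* Let $f(x)=\frac\alpha2(1+|x|)^{-\alpha-1}$ with $\alpha>2$, and let $L=2$. By symmetry, $x_1=0$ solves the Dalenius equation. With $\varepsilon=\pi=0$, identity (7) holds for any density. For the stratum $(0,\infty)$ we have $up=\alpha/(\alpha-1)>1$, so
$$\frac{\sigma Q}{2W}\le\big(up-(up)^2\big)\dot a^2<0 .$$
The other stratum is symmetric. Thus $x_1=0$ is a strict local maximum of $G$, and the equation has at least three solutions. As $\alpha\to\infty$, the law of $\alpha X$ tends to the Laplace law. So uniqueness fails arbitrarily close to a density satisfying (A).

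*Flat parts.* For the uniform density, the sampled strata in Problem 2 can be shifted without changing $D$ whenever $W_*>0$. This is why Theorem 1.2 excludes flat parts.

*The constant $1/3$ is sharp.* For the exponential law, (2) gives $\pi_L=1/q_L^2$. As $\nu\to1$ the strata shrink, so $q_L\to\sqrt3$ and $\pi_L\to1/3$.

## 5. Final remarks and conclusions

Under (A) or (B), the Dalenius equations are necessary and sufficient for optimality, and Sethi's iteration needs no special starting point. Under the assumptions of Theorem 1.2, the same holds for the joint choice of boundaries, take-all stratum and allocation.

The results concern interval strata, non-integer allocations and a continuous population model. They do not exclude local minima caused by the discreteness of a particular frame. Convergence is proved with $s$ fixed in the inner loop, and not for implementations that update $s$ at every step. We do not know whether Theorem 1.2 holds for the untruncated lognormal law, since our proof under (B) uses monotonicity of $f$ to control the second sum in (10).

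## Appendix: The moment inequality for a single stratum

*Proof of Lemma 2.1.*

*Construction of $\zeta$.* Define $J$ on $(0,1)$ by $J(\Phi(z))=V(z)\varphi(z)$. Its derivative is $\sigma f'/f$ under (A) and $\varepsilon(1+xf'/f)$ under (B). So $J$ is positive and concave. Under (A) this is a standard description of log-concavity; see Bobkov (1996). Put
$$K_0(t)=1-t,\qquad K_1(t)=t,\qquad K_r(t)=\min\Big\{\frac tr,\frac{1-t}{1-r}\Big\},\quad0<r<1 .$$
Green's formula gives $J=\int_{[0,1]}K_r\,\rho(dr)$. The non-negative measure $\rho$ has atoms $J(0+)$ at $0$ and $J(1-)$ at $1$, and equals $-r(1-r)J''(dr)$ on $(0,1)$.

Let $N_r=\int_{-p}^qK_r(\Phi(z))\,dz$. Then $N_0=p$, $N_1=q$ and $\int N_r\,\rho(dr)=EV(Z)=1$. In particular, $\rho$ has no atom corresponding to an infinite end. Let $R$ have law $N_r\,\rho(dr)$. Given $R=r$, let $Y$ have density $K_r(\Phi)/N_r$ on $(-p,q)$. Then $Y$ has density $V\varphi$, so
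$$EY=\varepsilon,\qquad E\,[Y^2/V(Y)]=1. \tag{12}$$
We set $\zeta=E(Y\mid R)$.

Integration by parts shows that $\zeta=z_-$ for $R=0$ and $\zeta=z_+$ for $R=1$. For $0<r<1$, the ratio $K_r/K_0$ is non-decreasing, $K_r/K_1$ is non-increasing, and neither is constant. Hence $z_-<\zeta<z_+$ for $0<R<1$. This proves property 1, and (12) gives $E\zeta=\varepsilon$.

If $\varepsilon=z_-$, then $R=0$ almost surely and $V\varphi$ is proportional to $1-\Phi$. For $q<\infty$ this would make $\varphi/(1-\Phi)$ bounded near $q$, contradicting $\Phi(q)=1$. This proves property 2.

*Two easy cases of property 3.* If $s=0$, property 3 follows from (12) and Jensen's inequality, since $z^2/V(z)$ is strictly convex. From now on $s>0$, so the strata are bounded. If $p<1$, then $\zeta\ge z_->0$. Hence $\varepsilon>0$, $\omega(\zeta)>\varepsilon\zeta$ and $E[\zeta^2/\omega(\zeta)]<E\zeta/\varepsilon=1$. This argument also covers nearby strata. It remains to treat a regular stratum with $p\ge1$, and its neighbours.

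*A lower bound for the conditional spread.* We show that for any bounded stratum
$$E\big(|Y-\zeta|\ \big|\ R\big)\ge\tfrac12\sqrt{1+\zeta^2}. \tag{13}$$
Fix $R=r$, and let $z_0=\Phi^{-1}(r)$ and $\kappa=\sqrt{1+\zeta^2}$. Let $A$ and $B$ have the laws of $Z-\zeta$ given $Z<z_0$ and given $Z>z_0$, respectively. For $r=0$ take $A=-p-\zeta$, and for $r=1$ take $B=q-\zeta$. Then $K_r(\Phi(z))=P(A<z-\zeta<B)$. So for every continuously differentiable $\psi$,
$$N_r\,E\big(\psi'(Y-\zeta)\mid R=r\big)=E\psi(B)-E\psi(A).$$
The choice $\psi(y)=y$ gives $N_r=EB-EA$, and $\psi(y)=y^2$ gives $EA^2=EB^2$. Since $Z-\zeta$ is a mixture of $A$ and $B$, both second moments equal $\kappa^2$.

By symmetry we may assume that $z_0\ge\zeta$. Then $B\ge0$ and $A\le z_0-\zeta\le EB\le\kappa$. For $y\le\kappa$ we have
$$\kappa y-y|y|\ge\tfrac12(y^2-\kappa^2).$$
Indeed, for $0\le y\le\kappa$ the left side is non-negative and the right side is not positive. For $y<0$ their difference is $(y+\kappa)^2/2$. It follows that $E(A|A|)\le\kappa EA$. The choice $\psi(y)=y|y|$ now gives
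$$2N_r\,E\big(|Y-\zeta|\ \big|\ R=r\big)=\kappa^2-E(A|A|)\ge\kappa(\kappa-EA)\ge\kappa N_r,$$
which is (13).

*An elementary inequality.* For a regular stratum with $p\ge1$, we claim that
$$4\pi z^2V(z)^2<(1+z^2)\,\omega(z),\qquad z_-\le z\le z_+. \tag{14}$$
Note that $\varepsilon\le1/p\le1$, because $V(-p)\ge0$. For $z=0$ the claim is $\pi<1$. For $z\ne0$ put $M=|z|+\sqrt{1+z^2}$, so that
$$M^2-1=2|z|M,\qquad 1+z^2=\frac{(M^2+1)^2}{4M^2}.$$

If $z>0$, then $M\le q$, so $\pi\le M^{-2}$. Also $1\le V(z)\le1+z<M$ and $\omega(z)\ge(1-\pi)V(z)$. Hence
$$\frac{4\pi z^2V(z)^2}{\omega(z)}\le\frac{4z^2V(z)}{M^2-1}=\frac{2zV(z)}M<2z\le1+z^2 .$$

If $z<0$, then $M\le p$, so $\pi\le M^{-2}$ and $\varepsilon\le1/M$. Thus $V(z)\le1$ and $\omega(z)\ge1-|z|/M-M^{-2}=|z|/M$. The first of these bounds is strict if $\varepsilon>0$, and the second is strict if $\varepsilon=0$. Hence
$$\frac{4\pi z^2V(z)^2}{\omega(z)}<\frac{4|z|}M=\frac{2(M^2-1)}{M^2}\le1+z^2,$$
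where the last step is equivalent to $(M^2-3)^2\ge0$.

This proves (14). As a strict inequality on a compact interval, it also holds for all nearby strata.

*Conclusion.* By (14), $\omega(\zeta)>0$. Expanding $y^2/V(y)$ about $\zeta$ gives the identity
$$E\Big(\frac{Y^2}{V(Y)}\ \Big|\ R\Big)=\frac{\zeta^2}{V(\zeta)}+\frac1{V(\zeta)^2}\,E\Big(\frac{(Y-\zeta)^2}{V(Y)}\ \Big|\ R\Big).$$
By the Cauchy–Schwarz inequality and (13), the last conditional expectation is at least $(1+\zeta^2)/(4V(\zeta))$. Together with (14), this yields
$$E\Big(\frac{Y^2}{V(Y)}\ \Big|\ R\Big)\ge\frac{\zeta^2}{V(\zeta)}+\frac{1+\zeta^2}{4V(\zeta)^3}>\frac{\zeta^2}{V(\zeta)}+\frac{\pi\zeta^2}{V(\zeta)\,\omega(\zeta)}=\frac{\zeta^2}{\omega(\zeta)}.$$
Taking expectations and using (12), we obtain property 3. ∎
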